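# Exact Stability Limits of Long LMS Filters with Non-Gaussian Cyclostationary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least mean-square (LMS) filter is usually implemented as a tapped delay line, and in communications its input is often cyclostationary and impulsive. The known mean-square stability criterion for such signals treats the filter coefficients as independent of the current regressor, which a delay line does not allow. We remove this assumption for filters of large length $M$. For finite-memory cyclostationary inputs with tails of the form $\exp(-bt^\alpha)$, $0<\alpha<2$, we prove that the critical step-size is asymptotic to $\beta^*M^{-2/\alpha}$ and identify $\beta^*$ exactly. For unfiltered impulses with $\alpha\le1$, the constant has a closed form. With K-distributed samples, the limit is of order $M^{-2}$, whereas the independence-based criterion predicts order $M^{-1}$. We also find the exact limit for white sub-Gaussian cyclostationary inputs, including Gaussian mixtures, and the limiting steady-state mean-squared error (MSE).

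## I. Introduction

An LMS filter estimates a signal of interest (SOI) from an input signal, and its step-size determines whether the estimate remains stable. In power line communications and similar applications, the statistics of both signals vary periodically and are far from Gaussian. Moreover, consecutive regressors share all but one of their samples.

Bershad, Eweda and Bermudez [2], [3] developed stochastic models of LMS for inputs with periodically varying power. The closest work to ours is that of Shlezinger and Todros [1], which allows general non-Gaussian cyclostationary signals. Their Theorem 2 characterizes mean-square stability by the spectral radius of a product of fourth-order moment matrices, and their Theorem 3 gives the steady-state MSE. Both theorems assume that the coefficients are independent of the current regressor, and that the optimal estimation error is independent of the input.

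Three lines of work avoid the first assumption. Stability for sufficiently small step-sizes holds under broad dependence conditions [4]–[6], but these results do not locate the critical step-size. Exact expectation analysis [7]–[10] locates it numerically for short filters with stationary inputs, and indicates that heavy tails lower it. However, its state dimension grows exponentially with $M$. Finally, long filters have been studied through large-$M$ approximations [11], [12]. We know of no published result that determines the critical step-size of a long filter with non-Gaussian input, even in the stationary case.

***Main Contributions:*** We give counterparts of Theorems 2 and 3 of [1] for long delay lines, with neither independence assumption.

1. Theorem 1 gives a necessary and sufficient stability condition for heavy-tailed inputs, white or colored, and for white light-tailed inputs. For colored light-tailed inputs it gives two-sided bounds.
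2. Theorem 2 evaluates the condition in closed form for unfiltered impulses with $\alpha\le1$. The critical event consists of two large samples, whose positions are selected by the periodic statistics.
3. Theorem 3 gives the limiting time-averaged steady-state MSE.

As a consequence, the criterion of [1], applied to a delay line, can overestimate the admissible step-size by an unbounded factor.

Section II formulates the problem, and Section III states the results. Sections IV and V evaluate them for specific distributions, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notations

Conjugation and Hermitian transposition are written $(\cdot)^*$ and $(\cdot)^H$. Unless stated otherwise, $\|\cdot\|$ is the Euclidean or the operator norm. "Periodic" refers to a fixed period $N_0$, and
$$\langle X[n]\rangle=\frac1{N_0}\sum_{n=0}^{N_0-1}\mathbb E X[n].$$
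Relative entropy is denoted by $\mathrm{KL}$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line and depend on neither $M$ nor the step-size.

### B. Cyclostationary Processes with Finite Memory

Let $\zeta[n]$ be random vectors and $\xi[n]$ random scalars, $n\in\mathbb Z$. These *innovations* are mutually independent, and their laws are periodic in $n$. The input is
$$u[n]=f_n(\zeta[n],\dots,\zeta[n-L])+\sum_{l=0}^L g[n,l]\,\xi[n-l],\tag{1}$$
where $f_n$ and $g[n,\cdot]$ are periodic in $n$. The first term can describe an OFDM signal sent through a finite periodically time-varying channel with Gaussian mixture noise. The second describes heavy-tailed components. We write $r_u(j)=\langle u^*[n]u[n-j]\rangle$ and $P=r_u(0)$. The input is *white* if $r_u(j)=0$ for all $j\ge1$.

### C. Problem Formulation

With regressor $\mathbf x[n]=(u[n],\dots,u[n-M+1])^T$ and SOI $d[n]$, the LMS recursion is
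$$\mathbf h[n+1]=\mathbf h[n]+\mu\,\mathbf x[n]e^*[n],\qquad e[n]=d[n]-\mathbf h^H[n]\mathbf x[n],\qquad n\ge0.$$
We assume the following.

**A1.** The input has zero mean, and $P>0$. Each $f_n$ is measurable and grows at most linearly, and $\mathbb E\exp(\gamma\|\zeta[n]\|^2)<\infty$ for some $\gamma$.

**A2.** One of two cases holds.

- *Heavy tails:* $g\not\equiv0$, each $\xi[n]$ is circularly symmetric, and for some $0<\alpha<2$,
$$\lim_{t\to\infty}t^{-\alpha}\log\Pr(|\xi[n]|>t)=-b_n\in(-\infty,0).$$
Here we set $\hat r\equiv0$.
- *Light tails:* $\xi\equiv0$. Here we set $\alpha=2$ and $\hat r=r_u$.

**A3.** $d[n]=\mathbf h_o^H\mathbf x[n]+v[n]$, with $\mathbf h_o$ deterministic. The residual $v[n]$ is a periodically varying function of the innovations at times $n-L,\dots,n$. It has zero mean and finite moments of all orders.

The residual may depend on the input. The processes $u$ and $v$ stay fixed as $M$ grows.

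**Definition 1 (Mean-square stability [1]).** The filter is *mean-square stable* if, for every deterministic $\mathbf h[0]$, the deviation $\mathbb E\|\mathbf h_o-\mathbf h[n]\|^2$ is asymptotically periodic, meaning that it converges along each residue class modulo $N_0$. The *critical step-size* $\mu_M$ is the supremum of those $\mu_0$ for which all $\mu\in(0,\mu_0)$ give stability.

Throughout, we write $\mu=\beta M^{-2/\alpha}$.

## III. LMS Performance Analysis

### A. Time-Evolution of the Error

The coefficient error $\mathbf w[n]=\mathbf h_o-\mathbf h[n]$ satisfies
$$\mathbf w[n+1]=(\mathbf I-\mu\mathbf x[n]\mathbf x^H[n])\mathbf w[n]-\mu\mathbf x[n]v^*[n].\tag{2}$$
Let $\Phi(n,m)$ be the transition matrix of (2) from time $m$ to time $n$, and put $c_k(j)=\mu\mathbf x^H[k]\mathbf x[k-j]$. For any vector $\mathbf w$, the scalars $y_k=\mathbf x^H[k]\Phi(k,m)\mathbf w$ satisfy
$$\Phi(n,m)\mathbf w=\mathbf w-\mu\sum_{k=m}^{n-1}\mathbf x[k]y_k,\qquad y_k+\sum_{j=1}^{k-m}c_k(j)y_{k-j}=\mathbf x^H[k]\mathbf w.\tag{3}$$

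For a bounded sequence $c$, define its *characteristic function* as $1+\sum_{j\ge1}c(j)z^{-j}$. Let $\rho(c)$ be the largest modulus of its zeros in $|z|>1$, with $\rho(c)=1$ if there are none.

Replacing $c_k$ in (3) by its mean gives the transfer function approximation of Clarkson and White [13]. Mean-square behavior, however, can be dominated by rare realizations [14]. We therefore track the atypical values of $c_k$ and their probabilities.

### B. Convergence Analysis and Steady-State MSE

**Definition 2 (Pattern).** A *pattern* is a pair $(r,H)$, consisting of a correlation sequence and a cost, obtained as follows.

- *Heavy tails.* Take a finitely supported complex sequence $a$, and let $\hat a_i=\sum_lg[i,l]a_{i-l}$. Set
$$r(j)=\sum_i\hat a_i^*\hat a_{i-j},\qquad H=\sum_ib_i|a_i|^\alpha.$$
- *Light tails.* Take a multiple $m$ of $N_0$, and let $Q_0$ be the law of $(\zeta[0],\dots,\zeta[m-1])$. Draw consecutive blocks of $m$ innovations independently from a law $Q$ with $\mathrm{KL}(Q\|Q_0)<\infty$, and form $u$ by (1). Set
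$$r(j)=\frac1m\sum_{n=0}^{m-1}\mathbb E_Q\,u^*[n]u[n-j],\qquad H=\frac1m\mathrm{KL}(Q\|Q_0).$$

Informally, holding $c_k$ near $\beta r$ for $M$ steps has probability $\mathrm e^{-MH}$ and multiplies the squared error by $\rho(\beta r)^{2M}$. For $p\ge2$, define
$$\beta_p=\min\Big\{\frac2{\hat r(0)},\ \inf\{\beta>0:\ p\log\rho(\beta r)>H\text{ for some pattern}\}\Big\},\tag{4}$$
where $2/0=\infty$. This quantity is nonincreasing in $p$. Put $\beta^*=\beta_2$ and $\beta_*=\lim_{p\downarrow2}\beta_p$.

**Theorem 1 (Necessary and sufficient condition for mean-square stability).** *Under A1–A3,*
$$0<\beta_*\le\liminf_{M\to\infty}M^{2/\alpha}\mu_M\le\limsup_{M\to\infty}M^{2/\alpha}\mu_M\le\beta^*<\infty.$$
*If the input is heavy-tailed, or is light-tailed and white, then $\beta_*=\beta^*$, so that*
$$\mu_M\sim\beta^*M^{-2/\alpha}.$$
*In these cases, for each fixed $\beta\ne\beta^*$ and all sufficiently large $M$, the filter is mean-square stable if and only if $\beta<\beta^*$.*

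[Proof: Appendices A–C.]

**Theorem 2 (Closed form).** *Suppose the input is heavy-tailed with $\alpha\le1$, and the impulses are unfiltered: $g[n,0]\in\{0,1\}$, and $g[n,l]=0$ for $l\ge1$. Then, whatever the first term of (1),*
$$\beta^*=\Big(\frac{\mathrm e\alpha}{2}\Big)^{2/\alpha}\min_{i<k}\big[(k-i)^2b_ib_k\big]^{1/\alpha},\tag{5}$$
*where the minimum is over integers with $g[i,0]=g[k,0]=1$.*

[Proof: Appendix D.]

**Theorem 3 (Steady-state MSE).** *Fix $0<\beta<\beta_*$. For all large $M$, the MSE $\mathbb E|e[n]|^2$ is asymptotically periodic. Let $\mathcal E_M$ be the average of its limit over one period. Suppose that $\langle u^*[n-l]v[n]\rangle=0$ for all $l\ge0$, so that $\mathbf h_o$ is the time-averaged Wiener filter. Then*
$$\lim_{M\to\infty}\mathcal E_M=\frac{2}{2-\beta\hat r(0)}\,\mathrm{Re}\sum_{k=0}^L\phi_k\langle v^*[n-k]v[n]\rangle,\tag{6}$$
*where $\sum_{k\ge0}\phi_kz^{-k}=\big(1+\beta\sum_{j\ge1}\hat r(j)z^{-j}\big)^{-1}$.*

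[Proof: Appendix E.]

### C. Discussion

For heavy tails, the limit (6) equals $\langle|v[n]|^2\rangle$. Thus the excess MSE tends to zero for every $\beta<\beta^*$, and it gives no warning of the divergence above $\beta^*$.

To compare with [1], let the samples $u[n]$ be independent and circular, with positive variances. The matrices in [1, Thm. 2] represent the order-preserving maps
$$\mathbf A\mapsto\mathbb E\,(\mathbf I-\mu\mathbf x[n]\mathbf x^H[n])\mathbf A(\mathbf I-\mu\mathbf x[n]\mathbf x^H[n]).$$
Each sends $\mathbf I$ to a diagonal matrix with entries $1-\mu\big(2-\mu(MP+O(1))\big)\mathbb E|u[n-l]|^2$. That criterion therefore predicts a critical step-size asymptotic to $2/(MP)$, regardless of the tails. For heavy tails, Theorem 1 shows that this is too large by a factor of order $M^{2/\alpha-1}$.

Our results are asymptotic in $M$, and do not replace the finite-$M$ results of [1] for temporally independent regressors. They do not cover infinite memory or polynomial tails. For colored light-tailed inputs, the bounds of Theorem 1 coincide unless $p\mapsto\beta_p$ jumps at $p=2$, a possibility we have not excluded.

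## IV. Evaluation Under Common Non-Gaussian Distributions

### A. Compound Gaussian Inputs

Let $u[n]=\sqrt{\theta[n]}\,z[n]$, where all variables are independent, $z[n]$ is standard circular Gaussian, and $\theta[n]$ is gamma distributed with shape $\nu_n$ and mean $\sigma_n^2$. This is the K-distribution. Laplace's method applied to $\Pr(|u[n]|>t)=\mathbb E\exp(-t^2/\theta[n])$ gives $\alpha=1$ and $b_n=2\sqrt{\nu_n}/\sigma_n$. Theorems 1 and 2 then yield the following.

**Corollary 1.** *For independent K-distributed samples with periodic parameters,*
$$\mu_M\sim\frac{\mathrm e^2}{M^2}\min_{i<k}\frac{(k-i)^2\sqrt{\nu_i\nu_k}}{\sigma_i\sigma_k}.$$

### B. Gaussian Mixture Inputs

**Corollary 2.** *Let the samples be independent finite mixtures of zero-mean circular Gaussians, with periodic parameters. Let $\sigma_n^2>0$ be the largest component variance at time $n$. Then*
$$\lim_{M\to\infty}M\mu_M=\beta^*\le\min\Big\{\frac2P,\ \mathrm e\min_{i<k}\frac{k-i}{\sigma_i\sigma_k}\Big\}.$$

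[Proof: Appendix D.]

The second bound does not involve the mixture weights. An arbitrarily rare strong component therefore restricts the step-size of a long filter.

## V. Numerical Examples

The table evaluates Corollary 1 for $\nu_n=1$, $N_0=2$ and $P=1$. Its entries are leading-order formula values, not simulations. At $M=256$, the independence-based prediction is about $7.8\cdot10^{-3}$ in every row.

| $(\sigma_0^2,\sigma_1^2)$ | Critical lag $k-i$ | $\beta^*$ | $\beta^*/256^2$ |
|---|---|---|---|
| $(1,\ 1)$ | 1 | 7.39 | $1.1\cdot10^{-4}$ |
| $(1.8,\ 0.2)$ | 1 | 12.3 | $1.9\cdot10^{-4}$ |
| $(1.98,\ 0.02)$ | 2 | 14.9 | $2.3\cdot10^{-4}$ |

In the last row, the critical pair of impulses skips the weak phase.

## VI. Conclusions

The mean-square stability of a long delay-line LMS filter is decided by a comparison between the amplification caused by an atypical input segment and the probability of that segment. This comparison gives the exact asymptotic critical step-size for broad classes of non-Gaussian cyclostationary inputs. For heavy tails, both its order and its constant differ from the prediction based on fourth-order moments.

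## Appendix

Three facts are used throughout.

*1) Mass.* Put $V_i=1+\|\zeta[i]\|+|\xi[i]|$ and $X_i=V_i^\alpha/M$. The *mass* of an interval is the sum of its $X_i$. The $V_i^\alpha$ are independent and have a finite exponential moment. Hence the mass $W$ of an interval of at most $4M$ times satisfies
$$\Pr(W>t)\le\mathrm e^{-\gamma Mt}\quad(t\ge C),\qquad \mu\sum_i|u[i]|^2\le C\beta W^{2/\alpha}.\tag{7}$$
The sum runs over the samples determined by the innovations in the interval, and its bound uses $2/\alpha\ge1$. A *cell* is an interval $I=[t,t+M)$ with $t\in M\mathbb Z$. Its index is $t/M$, and $W_I$ denotes the mass of $[t-2M,t+2M)$.

*2) Concentration.* For fixed $j\ge0$, $\delta>0$ and large $M$,
$$\Pr\big(|c_n(j)/\beta-\hat r(j)|>\delta\big)\le\mathrm e^{-\gamma M}.\tag{8}$$
For light tails, apply Chernoff's bound on each residue class modulo a multiple of $N_0$ exceeding $L+j$. For heavy tails, use
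$$\sum V_i^2\le4MA^2+\Big(\sum V_i^\alpha1\{V_i>A\}\Big)^{2/\alpha},$$
and apply Chernoff's bound to the last sum, with $A$ a large constant.

*3) Companion operators.* Fix $s>1$ and put $|c|_s=\sum_{j\ge1}s^{-j}|c(j)|$. The set $\mathcal C_B=\{c:\sup_j|c(j)|\le B\}$ is compact in this norm. On it, $\rho\le1+B$, and $\rho$ is continuous by Hurwitz's theorem, hence uniformly continuous. On the Banach space of sequences with norm $\|Y\|=\sup_{j\ge1}s^j|Y_j|$, define
$$T_cY=\Big(-\sum_jc(j)Y_j,\ Y_1,\ Y_2,\dots\Big),\qquad \mathbf e_1=(1,0,0,\dots).$$
Then $\|T_c-T_{c'}\|=s|c-c'|_s$. The operator $T_c$ is a rank-one perturbation of a shift of norm $s$. Its spectrum in $|z|>s$ therefore consists of the zeros of the characteristic function of $c$. In particular, its spectral radius is at most $s\rho(c)$.

### A. Proof of Theorem 1: Stability

Fix $p>2$ and $\beta_1<\beta_p$. Then
$$p\log\rho(\beta r)\le H\quad\text{for all patterns and all }\beta\le\beta_1.\tag{9}$$
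We show that, for large $M$, every $\beta\in(0,\beta_1]$ gives stability. All estimates below are uniform in such $\beta$.

For a cell $I$, let $\Gamma_I\ge1$ be the maximum of $\|\Phi(n,m)\|$ over $[m,n)\subset I$. Given parameters $K,J,\eta$, put $D=J+L+2N_0$. Let $\mathcal B_k$ be the smallest interval $[m_0,m_1)$ with endpoints in $N_0\mathbb Z$ that contains $(k-M-J-L,k]$. Its length lies between $M$ and $M+D$.

Call $k$ *regular* if $\mathcal B_k$ has mass at most $K$, and $X_i\le\eta$ at its first $D$ and last $D$ times. Define
$$Z_k=\rho(c_k(1),\dots,c_k(J),0,\dots)\ \text{ if $k$ is regular},\qquad Z_k=1\ \text{ otherwise}.$$
The variable $Z_k$ depends only on the innovations in $\mathcal B_k$.

The first lemma adapts the frozen-coefficient method for slowly varying systems [15].

**Lemma 1.** *Given $K,\varepsilon>0$, there is $J_0$ such that, for $J\ge J_0$, $\eta>0$ and large $M$,*
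$$\Gamma_I\le\mathrm e^{4\varepsilon M}\prod_{k\in I}Z_k\quad\text{whenever }W_I\le K.$$

*Proof.* Let $s=\mathrm e^\varepsilon$ and $I=[t,t+M)$. Replace $u[i]$ by zero for $i<t-2M+L$, which changes neither side. By (7) and Cauchy–Schwarz, there is $B=B(K,\beta_1)$ such that $c_k\in\mathcal C_B$ for $k\in I$. The increment $c_{k+1}(j)-c_k(j)$ consists of one product entering the window and one leaving it. So the variation of each $c_k(j)$ over $I$ is at most $2B$, and $k\mapsto c_k$ has bounded variation in $|\cdot|_s$.

For each $c\in\mathcal C_B$, choose an equivalent norm in which $\|T_c\|<s^2\rho(c)$. In that norm, $\|T_{c'}\|\le s^2\rho(c')$ for all $c'$ in a neighborhood of $c$. Take a finite subcover of $\mathcal C_B$ and a Lebesgue number for it. By the variation bound, $I$ splits into a bounded number of intervals, on each of which $c_k$ stays in one neighborhood. Hence every product of consecutive operators $T_{c_k}$ within $I$ has norm at most
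$$A:=C\prod_{k\in I}s^2\rho(c_k).$$

For a unit vector $\mathbf w$, the state $Y^{(k)}=(y_{k-1},y_{k-2},\dots)$ of (3) obeys
$$Y^{(k+1)}=T_{c_k}Y^{(k)}+(\mathbf x^H[k]\mathbf w)\mathbf e_1,\qquad Y^{(m)}=0.$$
Thus $|y_k|\le A\sum_{i\in I}\|\mathbf x[i]\|$, and (3) gives $\Gamma_I\le1+BM^2A$.

By uniform continuity, $\rho(c_k)\le sZ_k$ for regular $k$ once $J\ge J_0$. At most $K/\eta$ relevant times have $X_i>\eta$, so the number of irregular $k\in I$ is bounded. Each contributes a factor of at most $1+B$. Therefore $\Gamma_I\le CM^2s^{3M}\prod Z_k$, which proves the lemma. ∎

**Lemma 2.** *Given $2<p'<p$ and $K,\varepsilon,J_0$, there are $J\ge J_0$ and $\eta>0$ such that, for large $M$ and all $k$,*
$$\mathbb EZ_k^{p'(M+D)}\le\mathrm e^{2p\varepsilon M}.$$

*Proof.* In both cases we find a pattern whose correlation $r$ is bounded in terms of $K$ alone, and is close to $c_k/\beta$ at the lags $j\le J$. Choosing first $J$ large and then the approximation error small, uniform continuity and (9) give
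$$Z_k\le\mathrm e^\varepsilon\rho(\beta r)\le\mathrm e^{\varepsilon+H/p}.\tag{10}$$

*Light tails.* Partition the event that $k$ is regular according to the position of $(c_k(j)/\beta)_{j\le J}$ in a fine grid. The number of parts does not depend on $M$. For a part $E$ of positive probability, let $Q$ be the law of the innovations in $\mathcal B_k$ conditioned on $E$, and let $m=|\mathcal B_k|$. The resulting pattern has
$$H=-m^{-1}\log\Pr(E),\qquad |r(j)|\le r(0)\le CK.$$
For $j\le J$, the block sum defining $r(j)$ differs from the window sum defining $c_k(j)$ only by terms built from innovations within $D$ of a block boundary. By regularity,
$$|r(j)-\mathbb E(c_k(j)/\beta\mid E)|\le CD\eta+o(1).$$
So (10) holds on $E$, that is, $Z_k^{pm}\Pr(E)\le\mathrm e^{p\varepsilon m}$ there. Summing over the parts gives $\mathbb EZ_k^{pm}\le C\mathrm e^{p\varepsilon m}$. This suffices, because $Z_k\ge1$ and $p'(M+D)\le pm$ for large $M$.

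*Heavy tails.* The event $\sum_{\mathcal B_k}\|\zeta[i]\|^2>\eta M^{2/\alpha}$ has probability at most $\exp(CM-\gamma\eta M^{2/\alpha})$. Since $Z_k$ is bounded, its contribution is $o(1)$. Outside this event, and for regular $k$, take
$$a_i=M^{-1/\alpha}\xi[i]\,1\{i\in\mathcal B_k,\ X_i>\eta\}.$$
By regularity, $\hat a$ is supported in $(k-M,k]$, and $r(0)\le CK^{2/\alpha}$. On $(k-M-J,k]$, the squared $\ell^2$ norm of $M^{-1/\alpha}u-\hat a$ is at most $C(\eta+K\eta^{2/\alpha-1})+o(1)$. So (10) holds for small $\eta$. For a fixed $\vartheta\in(p'/p,1)$ and large $M$, it follows that
$$\mathbb EZ_k^{p'(M+D)}\le o(1)+\mathrm e^{p\varepsilon M}\prod_{i\in\mathcal B_k}\mathbb E\exp\big(\vartheta b_i|\xi[i]|^\alpha1\{V_i^\alpha>\eta M\}\big).$$
Each factor tends to 1 by A2 and dominated convergence, uniformly in $i$ by periodicity. The product is therefore $\mathrm e^{o(M)}$. ∎

*Amplifying cells are negligible.* Choose $\delta\in(0,1)$ with $\beta_1\hat r(0)<2-\delta$. Call a cell *active* if $c_k(0)>2-\delta$ for some $k$ in it. An inactive cell has $\Gamma_I=1$. Moreover,
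$$\Pr(I\text{ is active})\le\exp(-\gamma M\beta^{-\alpha/2})=\exp(-\gamma\mu^{-\alpha/2}).\tag{11}$$
For small $\beta$ this follows from (7), because activity forces $W_I\ge(C\beta)^{-\alpha/2}$. For the remaining $\beta\le\beta_1$ it follows from (8).

Fix $2<p_1<p_0<p'<p$, and define $q$ by $p_0/p'+2/q=1$. Let $O_I=(1+C\beta_1W_I^{2/\alpha})^M$ if $W_I>K$, and $O_I=1$ otherwise. By (7), we can fix $K$ so that $\mathbb EO_I^{4p_0q}\le2$. Given $\varepsilon$, take $J$ and $\eta$ from Lemmas 1 and 2. Then, in all cases,
$$\Gamma_I\le\mathrm e^{4\varepsilon M}O_I\prod_{k\in I}Z_k.$$

Let $\mathcal S$ be a finite set of cells. Within a residue class modulo $M+D$, the $Z_k$ are independent. Hölder's inequality over these classes and Lemma 2 give
$$\mathbb E\prod_{I\in\mathcal S}\prod_{k\in I}Z_k^{p'}\le\mathrm e^{2p\varepsilon M|\mathcal S|}.$$
The variables $O_I$ and the activity indicators are treated in the same way, using cell indices modulo 4. Put $U_I=\Gamma_I^{p_0}1\{I\text{ is active}\}$. Hölder's inequality with exponents $p'/p_0,q,q$ gives
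$$\mathbb E\prod_{I\in\mathcal S}U_I\le\Big(2\mathrm e^{6p\varepsilon M}\exp\big(-\gamma\mu^{-\alpha/2}/(4q)\big)\Big)^{|\mathcal S|}.$$
The constant in (11) does not depend on $\varepsilon$. Taking $\varepsilon$ small and expanding the product below, we obtain
$$\mathbb E\prod_{I\in\mathcal S}(1+2U_I)\le\big(1+2\exp(-\gamma\mu^{-\alpha/2})\big)^{|\mathcal S|}.\tag{12}$$

*Typical intervals contract.* The spectrum associated with $r_u$ is a nonzero, nonnegative trigonometric polynomial of degree at most $L$. It exceeds $\gamma M^{-2L}$ outside a set of normalized measure $1/(2M)$. The Fourier transform of a unit vector in $\mathbb C^M$ has squared modulus at most $M$. Hence $\langle\mathbf x[n]\mathbf x^H[n]\rangle\succeq\gamma M^{-2L}\mathbf I$.

Divide time into *frames* of length $\Lambda=N_0M^{4L+4}$. Call a frame *good* if $\sum\mathbf x[k]\mathbf x^H[k]\succeq\mathbf I$ over it. Each entry of this sum has variance at most $CM\Lambda$. By Chebyshev's inequality, a frame is good with probability at least $1/2$ for large $M$.

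On a good frame with no active cell, the coefficients in (3) have modulus at most 2. So
$$\|\mathbf w\|^2\le\sum|\mathbf x^H[k]\mathbf w|^2\le4\Lambda^2\sum|y_k|^2.$$
The transition matrix $\Phi$ of such a frame therefore satisfies
$$\|\Phi\mathbf w\|^2=\|\mathbf w\|^2-\mu\sum_k(2-c_k(0))|y_k|^2\le(1-\eta_0)\|\mathbf w\|^2,\qquad\eta_0=\frac{\delta\mu}{4\Lambda^2}.$$
Since $\eta_0\le1/2$, every interval $[m,n)$ satisfies
$$\|\Phi(n,m)\|^{p_0}\le\prod_{\text{frames }F\subset[m,n)}\big(1-\eta_01\{F\text{ is good}\}\big)\prod_{I\text{ meeting }[m,n)}(1+2U_I).$$
Raise this to the power $p_1/p_0$ and separate the two products by Hölder's inequality. For the first product, use the independence of alternate frames. For the second, use (12). Since $\exp(-\gamma\mu^{-\alpha/2})=o(\mu/\Lambda^3)$ uniformly in $\beta\le\beta_1$, we get
$$\mathbb E\|\Phi(n,m)\|^{p_1}\le C\exp\big(-\gamma\mu(n-m)/\Lambda^3\big).\tag{13}$$

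*The steady state.* Fix $2<p_2<p_1$. By (13) and Hölder's inequality, the series
$$\mathbf w_\infty[n]=-\mu\sum_{k<n}\Phi(n,k+1)\mathbf x[k]v^*[k]\tag{14}$$
converges in $L^{p_2}$, with norm at most $C\Lambda^3\sqrt M$. It solves (2), and its joint law with the innovations is periodic. The difference $\mathbf w[n]-\mathbf w_\infty[n]$ consists of $\Phi(n,0)\mathbf w[0]$ and the terms $k<0$ of (14), so it tends to zero in $L^{p_2}$. Both the deviation and the MSE are thus asymptotically periodic. This proves $\liminf M^{2/\alpha}\mu_M\ge\beta_*$.

### B. Proof of Theorem 1: Instability

Call $\beta$ *destabilizing* if $\beta\hat r(0)>2$, or if $2\log\rho(\beta r)>H$ for some pattern. The infimum of the destabilizing values is $\beta^*$.

We show that, for such $\beta$ and large $M$, the sum $\sum_{k<n}\mathbb E\|\Phi(k,0)\|^2$ grows exponentially. Two solutions of (2) differ by $\Phi(k,0)$ times their initial difference. So the deviation is then unbounded for some initial guess, and $\limsup M^{2/\alpha}\mu_M\le\beta^*$ follows.

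We use the Lovász local lemma [16] in the following form. Suppose each of $q$ events has probability at most $\pi_0\le1/24$, and is independent of the family of all the others except at most six. Then none of them occurs with probability at least $(1-2\pi_0)^q$.

*Case 1: $\beta\hat r(0)>2$.* Choose $\delta>0$ with $\beta\hat r(0)>2+\delta$. By (8) and the local lemma, $c_k(0)\ge2+\delta$ throughout the first $q$ cells with probability at least $(1-o(1))^q$. On this event,
$$\|\Phi(qM,0)\|\ge|\det\Phi(qM,0)|^{1/M}\ge(1+\delta)^q.$$
This gives the required growth.

The remaining cases need a standard invariant cone estimate.

**Lemma 3.** *Let $T$ be a bounded operator with no spectrum on $|z|=R$. Let $\Pi\ne0$ be its spectral projection for $|z|>R$. For each $\kappa>0$ there are $\delta,\gamma,k_0$ with the following property. If*
$$Y^{(k+1)}=T_kY^{(k)},\qquad \|T_k-T\|\le\delta,\qquad \|\Pi Y^{(0)}\|\ge\kappa\|Y^{(0)}\|,$$
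*then $\|Y^{(k)}\|\ge\gamma R^k\|Y^{(0)}\|$ for all $k$, and $\|Y^{(k)}-\Pi Y^{(k)}\|\le\kappa\|Y^{(k)}\|$ for $k\ge k_0$.*

*Proof.* Choose equivalent norms in which $T$ expands the range of $\Pi$ by at least $R_2>R$, and has norm at most $R_1<R$ on its kernel. Let $t_k$ be the ratio of the norms of the kernel and range components. Then $t_0\le A$ for some $A=A(\kappa)\ge1$. While $t_k\le A$, the range component grows by a factor of at least $R_2-C\delta(1+A)$, which exceeds $R$ for small $\delta$. Also
$$t_{k+1}\le\big(R_1t_k+C\delta(1+A)\big)/R.$$
For small $\delta$, this keeps $t_k\le A$ and eventually makes $t_k$ as small as required. ∎

Now let $2\log\rho(\beta r)>H$, and put $\Psi(z)=\sum_{j\ge1}r(j)z^{-j}$. Choose $1<s<R<\rho(\beta r)$ such that $2\log(R/s)>H$ and $1+\beta\Psi$ has no zero on $|z|=R$. Define
$$\ell_z(Y)=\sum_{k\ge1}Y_k\sum_{j\ge k}r(j)z^{k-1-j}.$$
If $1+\beta\Psi(z)=0$, direct substitution gives $\ell_zT_{\beta r}=z\ell_z$ and $\ell_z(\mathbf e_1)=-1/\beta$. If also $|z|>R$, then $\ell_z$ vanishes on the kernel of the projection $\Pi$ of $T_{\beta r}$. In particular, $\Pi\mathbf e_1\ne0$.

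Start (3) at time $m$ from $\mathbf w=-\mu\mathbf x[m-1]$, and set $y_{m-1}=1$. Then $Y^{(m)}=\mathbf e_1$ and $Y^{(k+1)}=T_{c_k}Y^{(k)}$. The lags $j>k-m+1$ of $c_k$ are unused and may be redefined freely. If $c_k(0)\le B$ for $m-1\le k<n$, then all used coefficients are bounded by $B$, and $|y_k|\le B\|\Phi(k,m)\|$. Hence
$$\|Y^{(n)}\|\le(1+B)s^{n-m+1}\max_{m\le k<n}\|\Phi(k,m)\|.\tag{15}$$

*Case 2: a light-tailed pattern.* We use the usual change of measure from large deviation theory [17]. Fix a large $J$ and a small $\delta'>0$, and consider two conditions on a cell:

1. $|c_k(j)-\beta r(j)|\le\delta'$ for all $k$ in the cell and all $0\le j\le J$.
2. The values of $\log(dQ/dQ_0)$ for the blocks starting in the cell sum to at most $(H+\delta')M$.

Under independent $Q$-blocks, the strong law of large numbers shows that both hold with probability $1-o(1)$, uniformly in the cell.

Let $E_q$ require the first condition in cells $-1,\dots,q-1$, and the second in cells $-3,\dots,q-1$. This event depends only on blocks starting in the latter cells. The local lemma and the second condition give
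$$\Pr(E_q)\ge\big((1-o(1))\mathrm e^{-(H+\delta')M}\big)^{q+3}.$$
On $E_q$, the operators $T_{c_k}$ are within the distance $\delta$ of $T_{\beta r}$ required by Lemma 3. By (15),
$$\sum_{k<qM}\mathbb E\|\Phi(k,0)\|^2\ge\gamma(R/s)^{2qM}\Pr(E_q).$$
For small $\delta'$ and large $M$, this grows exponentially in $q$.

*Case 3: a heavy-tailed pattern.* We insert a scaled copy of $a$ about every $M$ steps. The difficulty is to preserve the growing mode when one copy leaves the delay line and the next enters.

Let $J\ge1$ be the distance between the first and last nonzero entries of $\hat a$. Then $r(J)\ne0$ is a single product, and $r(j)=0$ for $j>J$. Choose $D\in N_0\mathbb Z$ so that $a$ and $\hat a$ are supported in $(-D+N_0,D-N_0)$. Let $M'$ be the multiple of $N_0$ in $(M-N_0,M]$. We may fix $M-M'$, since it takes finitely many values.

Choose a small interval around 1 such that, for all $\tau$ in it:

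- $1+\beta\tau\Psi$ has a zero outside the circle $|z|=R$ and none on it;
- $2\log(R/s)>\tau^{\alpha/2}H$.

Let $\Pi_\tau$ be the corresponding projection of $T_{\beta\tau r}$. For amplitudes $\tau_i$ in this interval, consider the ideal input
$$u[n]=M^{1/\alpha}\sum_{i\ge0}\sqrt{\tau_i}\,\hat a_{n-iM'}.$$
Discard the lags $j>M/2$, which contribute $o(1)$ in $|\cdot|_s$. Then $c_n=\beta\tau_ir$ for $iM'+D\le n<(i+1)M'-D$.

During the next $2D$ steps, $c_n$ is supported on $j\le J$ and is linear in $(\tau_i,\tau_{i+1})$, with coefficients independent of $M$. Since $M'\le M$, the window always contains the last nonzero entry of at least one copy. Hence
$$c_n(J)\in\beta r(J)\cdot\{\tau_i,\ \tau_{i+1},\ \tau_i+\tau_{i+1}\},$$
which is nonzero. This transition therefore acts on the first $J$ coordinates of the state by a matrix $G(\tau_i,\tau_{i+1})$ with polynomial entries, which is invertible for all positive arguments.

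We claim that, for each $\tau>0$ and $\mathbf y\in\mathbb C^J\setminus\{0\}$, the rational function
$$z\mapsto\ell_z\Big(G\big(\tau,-1/(\beta\Psi(z))\big)\mathbf y\Big)\tag{16}$$
is not identically zero. Suppose it is. Choose $\tau'>0$ for which $1+\beta\tau'\Psi$ has $J$ distinct zeros; all but finitely many $\tau'$ qualify. Then $\ell_z(\mathbf y')=0$ at each of these zeros, where $\mathbf y'=G(\tau,\tau')\mathbf y\ne0$. But $z^J\ell_z(\mathbf y')$ is a polynomial of degree at most $J-1$. It is nonzero because the factor multiplying $y'_k$ has lowest term $r(J)z^{k-1}$. This contradiction proves the claim.

The degree of (16) is bounded independently of $\tau$ and $\mathbf y$, and each $z$ solves $1+\beta\tau'\Psi(z)=0$ for at most one $\tau'$. So a sufficiently large finite set $\mathcal T$ of amplitudes has the following property. For every $\tau\in\mathcal T$, and every state whose first $J$ coordinates are not all zero, some $\tau'\in\mathcal T$ makes the state $Y'$ after the transition satisfy $\Pi_{\tau'}Y'\ne0$.

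Every nonzero state in the range of $\Pi_\tau$ is of this kind. Otherwise $T_{\beta\tau r}$ would act on it as a pure shift, with growth rate $s<R$. In particular, this range is finite-dimensional.

Compactness of its unit sphere now gives $\kappa>0$ with the following property. Whenever $\|Y-\Pi_\tau Y\|\le\kappa\|Y\|$, there is a measurable choice $\tau'=\tau'(\tau,Y)\in\mathcal T$ such that
$$\|\Pi_{\tau'}Y'\|\ge\kappa\max(\|Y\|,\|Y'\|),\tag{17}$$
even if each of the $2D$ transition operators is perturbed by at most $\kappa$. Fix $\tau_0\in\mathcal T$, and decrease $\kappa$ so that also $\|\Pi_{\tau_0}\mathbf e_1\|\ge\kappa\|\mathbf e_1\|$.

We now realize this input approximately. Start from $\mathbf e_1$ at time $D$. At time $iM'-D$, $i\ge1$, choose $\tau_i$ by (17). This choice uses only past innovations. In the stretch $[iM'-D,(i+1)M'-D)$, $i\ge0$, impose two requirements:

1. $|\xi[iM'+k]-M^{1/\alpha}\sqrt{\tau_i}a_k|\le\delta'M^{1/\alpha}$ whenever $a_k\ne0$.
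2. The squared norms of all other innovations sum to at most $CM$.

In the two preceding stretches, impose the second requirement on all innovations. By A2, the uniform phase of $\xi$, and Markov's inequality, stretch $i\ge0$ meets its requirements with conditional probability at least
$$\exp\big(-M(\tau_i^{\alpha/2}H+o(1))\big).$$

On these events, $M^{-1/\alpha}u$ is within $O(\delta')+o(1)$ of its ideal value in $\ell^2$ on every window, because $\alpha<2$. The used coefficients $c_n(j)$ are therefore equally close to their ideal values. For small $\delta'$ and large $M$, Lemma 3 and (17) apply alternately, and each round multiplies the norm of the state by at least $\gamma R^{M'}$. By (15),
$$\sum_{D\le k<qM'+D}\mathbb E\|\Phi(k,D)\|^2\ge\gamma_M\exp\Big(qM\big(2\log(R/s)-\max_{\tau\in\mathcal T}\tau^{\alpha/2}H-o(1)\big)\Big),$$
where $\gamma_M>0$ and the $o(1)$ term do not depend on $q$. The exponent is positive for large $M$. Since $D\in N_0\mathbb Z$, periodicity gives the same growth from time 0.

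### C. Proof of Theorem 1: Properties of the Threshold

*Positivity.* We have $\rho(\beta r)\le1+\beta r(0)$. For heavy tails, $r(0)\le CH^{2/\alpha}$ and $\log(1+t)\le Ct^{\alpha/2}$. Hence $p\log\rho(\beta r)\le C\beta^{\alpha/2}H\le H$ for small $\beta$.

For light tails, the entropy inequality $\mathbb E_QF\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}\mathrm e^F$ gives $r(0)\le C(1+H)$. Since $r$ is positive semidefinite, $\mathrm{Re}\,\Psi(z)\ge-r(0)/2$ for $|z|>1$. So $\rho(\beta r)>1$ requires $\beta r(0)\ge2$. For small $\beta$ this forces $H\ge1$, and then $p\log\rho(\beta r)\le2pC\beta H\le H$. In both cases, $\beta_p>0$.

*Finiteness.* For light tails, $\beta^*\le2/P$. For heavy tails, adding a distant translate if necessary gives a pattern with $r(J)\ne0$ at its largest lag $J\ge1$. The product of the zeros of $1+\beta\Psi$ has modulus $\beta|r(J)|$. Thus $\rho(\beta r)\to\infty$ as $\beta\to\infty$.

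*Equality.* Let $(r,H)$ be a pattern and $0<\tau<1$. For heavy tails, $\sqrt\tau\,a$ gives the pattern $(\tau r,\tau^{\alpha/2}H)$. For white light-tailed inputs, concatenate $\lfloor\tau q\rfloor$ blocks of law $Q$ with $q-\lfloor\tau q\rfloor$ blocks of law $Q_0$. As $q\to\infty$, the cost tends to $\tau H$, and the correlations tend boundedly to $\tau r(j)$ for $j\ge1$. By continuity of $\rho$, this limit may be used in strict inequalities.

Suppose $p\log\rho(\beta r)>H$ and $\beta'>(p/2)^{2/\alpha}\beta$. With $\tau=\beta/\beta'$,
$$2\log\rho(\beta'\tau r)>2H/p\ge\tau^{\alpha/2}H.$$
So $\beta'$ is destabilizing, and $\beta_p\le\beta^*\le(p/2)^{2/\alpha}\beta_p$. Letting $p\downarrow2$ gives $\beta_*=\beta^*$. Taking $p=2$ shows that every $\beta>\beta^*$ is destabilizing. Together with Appendices A and B, this proves Theorem 1. ∎

### D. Proofs of Theorem 2 and Corollary 2

*Two impulses.* Let $a$ be supported on $i<k$, and put $j=k-i$. The zeros of the characteristic function of $\beta r$ have modulus $R=(\beta|a_ia_k|)^{1/j}$. For given $R$, the least cost is $2\sqrt{b_ib_k}\,(R^j/\beta)^{\alpha/2}$. Thus $2\log R>H$ can be achieved with $R>1$ exactly when
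$$\beta^{\alpha/2}>\sqrt{b_ib_k}\,\min_{R>1}\frac{R^{j\alpha/2}}{\log R}=\sqrt{b_ib_k}\,\frac{\mathrm e\alpha j}{2}.\tag{18}$$
So $\beta^*$ is at most the right side of (5).

*Reduction to two impulses.* Consider any pattern of cost $H$ for which $1+\beta\Psi$ has a zero $z$ with $|z|=R>1$. Delete the entries $a_i$ with $g[i,0]=0$, and multiply each remaining $a_i$ by $(z/R)^i$. Then
$$\Theta(a):=-\mathrm{Re}\sum_{i<k}a_k^*a_iR^{i-k}=1/\beta.$$
Maximize $\Theta$ over sequences of cost at most $H$ supported in the same finite set. It suffices to show that a maximizer has exactly two nonzero entries. These then satisfy $\beta|a_ia_k|\ge R^{k-i}$, so they produce a zero of modulus at least $R$ at no greater cost. The argument is a support reduction in the spirit of Motzkin and Straus [18].

A maximizer has at least two nonzero entries, since $\Theta>0$. Suppose it has $m\ge3$. Relabel them $a_1,\dots,a_m$, at times $n_1<\dots<n_m$. By concavity of $t^\alpha$, it also maximizes $\Theta$ among sequences $a'$ on this support satisfying
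$$\Omega(a'):=\sum_k\omega_k|a_k'|\le\Omega(a),\qquad\omega_k=b_{n_k}|a_k|^{\alpha-1}.$$
Put $t_k=R^{n_k-n_{k+1}}$, $\chi_1=0$ and $\chi_{k+1}=t_k(\chi_k+a_k)$. Let $p_k=|a_k|$ and $s_k=|\chi_k+a_k|$, with $s_0=t_0=0$. Since $\Theta=-\mathrm{Re}\sum a_k^*\chi_k$,
$$2\Theta=\sum_{k=1}^m\big(p_k^2+t_{k-1}^2s_{k-1}^2-s_k^2\big).$$
Nonnegative numbers $(p_k,s_k)$ arise from a complex sequence exactly when each triple $(p_k,t_{k-1}s_{k-1},s_k)$ satisfies the triangle inequalities.

Suppose the $k$-th triangle is nondegenerate, so that $k\ge2$. We may multiply all $(p_i,s_i)$ with $i<k$ by a factor $\lambda$ near 1, and vary $p_k$ independently. Then
$$2\Theta=A\lambda^2+p_k^2+\text{const},\qquad\Omega=A'\lambda+\omega_kp_k+\text{const},\qquad A'>0.$$
Stationarity along the line $\Omega=\text{const}$ gives $A/A'=p_k/\omega_k>0$. So $\Theta$ is strictly convex on this line, which contradicts maximality.

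All triangles are therefore degenerate, and choosing signs successively realizes the same $(p_k,s_k)$ by a real maximizer. On any three of its coordinates, the Hessian of $-\Theta$ has zero diagonal and positive off-diagonal entries. Its trace is zero and its determinant is positive, so it has two negative eigenvalues. Hence $\Theta$ is strictly convex on a two-dimensional space of directions. Near the maximizer, $\Omega$ is linear in real directions, so it is constant along one nonzero direction in that space. This again contradicts maximality, and Theorem 2 follows. ∎

*Corollary 2.* The input is white and light-tailed, so the limit exists by Theorem 1. In a long block of length $m$, draw samples $i$ and $k$ from their strongest Gaussian components, shifted by $\sqrt m\,a_i$ and $\sqrt m\,a_k$. Leave the other samples unchanged. A mixture density dominates a constant multiple of each of its components, so
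$$H\le|a_i|^2/\sigma_i^2+|a_k|^2/\sigma_k^2+O(1/m).$$
As $m\to\infty$, the correlations $r(j)$, $j\ge1$, converge boundedly to $a_k^*a_i1\{j=k-i\}$. Now apply (18) with $\alpha=2$ and $b_n=\sigma_n^{-2}$. ∎

### E. Proof of Theorem 3

Asymptotic periodicity was proved in Appendix A, so we work with the solution (14). Averaging the energy relation [19] for $\mathbf w[n+1]=\mathbf w[n]-\mu\mathbf x[n]e^*[n]$ over one period gives
$$\langle(2-c_n(0))|e[n]|^2\rangle=2\,\mathrm{Re}\,\psi_0,\qquad\psi_k:=\langle e^*[n-k]v[n]\rangle.$$
By (14), some moment of $e[n]$ of order above 2 is polynomially bounded in $M$. All moments of $c_n(j)$ are bounded. So the exceptional events in (8) contribute $o(1)$, and
$$\big(2-\beta\hat r(0)+o(1)\big)\mathcal E_M=2\,\mathrm{Re}\,\psi_0+o(1).\tag{19}$$
Since $|\psi_0|\le C\sqrt{\mathcal E_M}$, the sequence $\mathcal E_M$ is bounded.

By independence, $\psi_k=0$ for $k>L$. For $0\le k\le L$ and $m=n-k$,
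$$e^*[m]+\sum_{j=1}^{2L}c_m(j)e^*[m-j]=v^*[m]+\sum_{l=0}^{M-1}u^*[m-l]\,w_l[m-2L].$$
Multiply by $v[n]$ and take expectations. The terms with $k+l>L$ vanish, because $v[n]$ has zero mean and is independent of the other factors. Each remaining term of the last sum factors as
$$\mathbb E\big(u^*[n-k-l]v[n]\big)\,\mathbb Ew_l[m-2L].$$
The first factor averages to zero over a period. The second changes by $O(\mu)$ per step, because $\mathcal E_M$ is bounded. These terms therefore have time average $O(\mu)$. Using (8) again,
$$\psi_k+\beta\sum_{j=1}^{L-k}\hat r(j)\psi_{k+j}=\langle v^*[n-k]v[n]\rangle+o(1).$$
Multiplying by $\phi_k$ and summing over $0\le k\le L$ leaves $\psi_0$ on the left. Substitution into (19) gives (6). ∎
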